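# All Optimal Cost Bounds of Unipolar Parameterized Temporal Games in Doubly-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parametric LTL and LDL with costs, variables bound the cost that may accumulate within the scope of a temporal operator. Whether a game can be won for some variable valuation is decidable in doubly-exponential time. Zimmermann's algorithm for finding an optimal valuation takes triply-exponential time and requires a single cost function encoded in unary.

We consider unipolar specifications, in which all parameterized operators have the same polarity. For these, we compute the entire set of winning valuations in doubly-exponential time, for any number of variables and of cost functions encoded in binary. Weights may even be negative, provided an infix is measured by its most expensive part. The main tool is a combinatorial theorem on nested deadlines, whose bound is independent of the cost functions. In contrast, if costs are charged by subformulas, as in cost LTL, then optimizing a single variable is 3ExpTime-hard.

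## 1 Introduction

Linear Temporal Logic (LTL) can demand that every request is answered, but it cannot limit the effort spent on the answers. Parametric LTL (PLTL), due to Alur et al. [1], therefore adds operators such as $\mathbf F_{\le x}$, whose scope is limited by a variable. Games with such winning conditions are no harder than LTL games: the alternating-color technique of Kupferman et al. [10] decides in doubly-exponential time whether Player 0 wins for some valuation [19]. The same holds for Parametric Linear Dynamic Logic (PLDL), which captures all $\omega$-regular properties [6]. Zimmermann [20] replaced elapsed time by accumulated cost. He showed that the complexity is unchanged for the resulting logics cPLTL and cPLDL, even with multiple cost functions.

These results tell a designer whether some bounds are achievable, but not which ones. With several resources, there need not be a single best valuation. For example, in
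$$\mathbf G\big(\mathit{req}\rightarrow(\mathbf F_{\le_1x}\,\mathit{resp}\wedge\mathbf F_{\le_2y}\,\mathit{resp})\big)$$
the first cost function may measure time and the second one energy. Fast responses may use more energy, so the object of interest is the Pareto front of the winning valuations.

Much less is known about such optimization problems. The algorithms of [6, 19, 20] reduce them to a single variable, store its doubly-exponential value in a nondeterministic automaton, and determinize. This takes triply-exponential time. Tentrup et al. [17] approximate the optimal time bound within a factor of two in doubly-exponential time. Weinert and Zimmermann [18] determine the complexity of optimal play for parity and Streett conditions with costs.

Several questions are left open in [20]. Does doubly-exponential time suffice for exact optimization? Can weights be encoded in binary? Do multiple cost functions make optimization harder? Which other weight domains can be handled?

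**Our contribution.** We answer the first three questions for games and contribute to the fourth. As in [20], optimization concerns unipolar formulas.

First, we prove that a prefix of a trace leaves only exponentially many incomparable ways for the suffix to meet its deadlines (Theorem 1). The bound depends on the formula alone. The difficulty is that the deadlines of different cost functions drift arbitrarily against each other, and that one late response can affect exponentially many places in the prefix.

Second, we translate unipolar formulas into deterministic parity automata whose size is polynomial in the bounds, with a degree that is exponential in the formula (Theorem 2).

Third, we compute the exact set of winning valuations of a unipolar game in doubly-exponential time (Theorem 3). This covers cPLTL and cPLDL with any number of variables and binary cost functions. It also covers negative weights, if the cost of an infix is the battery capacity needed to traverse it. For a fixed formula, the running time is pseudo-polynomial.

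Fourth, we show that the costs must come from the system. If subformulas decide which steps are charged, as in cost LTL [9], then optimization is 3ExpTime-hard, already for one variable and two nested bounded operators (Theorem 4).

## 2 Parametric LDL with Multiple Integer Costs

We write $\mathrm{poly}$ for fixed polynomials, which may differ between occurrences.

A *trace* is a sequence $w=w_0c_0w_1c_1\cdots$, where $w_i$ is a set of atomic propositions and $c_i\in\mathbb Z^d$. For a coordinate $\kappa$ and positions $i\le j$, let
$$\mathrm{cst}_\kappa(i,j)=\max\Big\{\sum_{i'\le l<j'}(c_l)_\kappa\ \Big|\ i\le i'\le j'\le j\Big\}.$$
For non-negative weights, this is the accumulated cost of [20]. In general, it is the capacity that a battery needs to get from $i$ to $j$, if it starts full and is recharged by negative weights. A related measure is used by Schewe et al. [16]. Note that enlarging an infix never decreases its cost.

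The *positive* formulas are given by
$$\varphi::=a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle r\rangle\varphi\mid[r]\varphi\mid\langle r\rangle_{\le_\kappa x}\varphi ,$$
where $a$ is a proposition and $x$ a variable. A *guard* $r$ is a finite automaton with one initial state and two kinds of transitions.

- A transition labeled by a propositional formula consumes a position that satisfies it.
- A transition labeled by a test consumes nothing and requires the test to hold at the current position. Tests have the form $\psi?$ in diamonds and $\neg\psi?$ in boxes, with $\psi$ positive.

A guard *matches* $(i,j)$ if it has an accepting run that starts at $i$ and consumes the positions $i,\dots,j-1$. Regular expressions translate into guards of linear size.

Fix a valuation $\alpha$, which maps the variables to $\mathbb N$. At position $i$,

- $\langle r\rangle\psi$ holds if $\psi$ holds at some $j$ such that $r$ matches $(i,j)$,
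- $[r]\psi$ holds if $\psi$ holds at every such $j$, and
- $\langle r\rangle_{\le_\kappa x}\psi$ holds if $\psi$ holds at some such $j$ with $\mathrm{cst}_\kappa(i,j)\le\alpha(x)$.

We write $(w,\alpha)\models\varphi$ if $\varphi$ holds at position $0$. The *size* of $\varphi$ is the number of its distinct subformulas plus the total size of their guards. We discard unused coordinates, so $d$ is at most the size.

A formula is *negative* if it is the negation of a positive one, and *unipolar* if it is positive or negative. The convention on tests is needed because $[\psi?]\mathrm{ff}$ expresses $\neg\psi$. It ensures *monotonicity*: making a subformula true at more positions cannot falsify a positive formula. Variable-free tests may be used anywhere, as they can be negated by duality.

We have
$$\mathbf X\psi\equiv\langle\mathrm{tt}\rangle\psi,\quad\varphi\mathbf U\psi\equiv\langle(\varphi?;\mathrm{tt})^*\rangle\psi,\quad\varphi\mathbf R\psi\equiv[(\neg\varphi?;\mathrm{tt})^*]\psi,\quad\mathbf F_{\le_\kappa x}\psi\equiv\langle\mathrm{tt}^*\rangle_{\le_\kappa x}\psi .$$
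Hence the fragments $\mathrm{cPLTL}_{\mathbf F}$ and $\mathrm{cPLTL}_{\mathbf G}$ of [20], with any number of cost functions, are positive and negative, respectively.

An *arena* $\mathcal A$ is a finite directed graph without dead ends. It has an initial vertex, and its vertices are divided between Players 0 and 1. Vertices carry sets of propositions and edges carry vectors in $\mathbb Z^d$, encoded in binary. Let $|\mathcal A|$ be the number of vertices and edges, and let $W\ge1$ bound the absolute values of the weights.

A *game* is a pair $\mathcal G=(\mathcal A,\varphi)$. The set $\mathrm{Win}(\mathcal G)$ contains the valuations $\alpha$ of the variables of $\varphi$ for which Player 0 has a strategy all of whose plays satisfy $\varphi$ with respect to $\alpha$. If $\varphi$ is positive, this set is upward closed, so it is determined by its minimal elements.

**Remark 1.** Negative weights cannot be measured by their net sum instead, by a standard reduction. Store the counters of a deterministic two-counter machine in coordinates $1,2$ and their negations in coordinates $3,4$. Player 0 announces the outcome of each zero test. Player 1 may challenge "counter $\kappa$ is zero" by moving to a sink $s_\kappa$. He may challenge "counter $\kappa$ is positive" by moving to a sink $s_{\kappa+2}$, at cost $1$ in coordinate $\kappa+2$. With net sums, Player 0 wins $\mathbf F\,\mathit{halt}\vee\bigvee_\kappa\mathbf F_{\le_\kappa x}s_\kappa$ for $x=0$ exactly if the machine halts.

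## 3 Cascades of Deadlines

Split a trace into a prefix and a suffix. A witness in the suffix is cheap enough for exactly those positions of the prefix that lie beyond some threshold. Thus, the influence of the suffix is described by some bits and a vector of thresholds. We study this situation in a model that abstracts from costs.

A *cascade* of length $L\ge1$ is a finite sequence of *levels*. The levels $v$ have disjoint non-empty index sets $Q_v$, and the *size* of the cascade is $s=\sum_v|Q_v|$. It is evaluated from position $L$ down to position $0$. At a position $i<L$, level $v$ receives the vector $o$ of all bits output at $i$ by lower levels, and it outputs one bit for each $q\in Q_v$. There are two kinds of levels.

- A *Boolean level* is given by a vector $b(L)\in\{0,1\}^{Q_v}$ and monotone functions $g_i$. It stores and outputs $b(i)=g_i(o,b(i+1))$.
- A *deadline level* is given by a non-decreasing map $e$ on $\{0,\dots,L\}$ and by sets $R_i(o)\subseteq Q_v^2$ and $F_i(o)\subseteq Q_v$ that grow monotonically with $o$. It stores *registers*
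$$u_q(i)=\min\big(\{L\}\cup\{e(i)\mid q\in F_i(o)\}\cup\{u_{q'}(i+1)\mid(q,q')\in R_i(o)\}\big)$$
and outputs the truth values of $u_q(i)\le i$.

The registers at position $L$ form the *input* $t\in\{0,\dots,L\}^m$. We may assume $m\ge1$. The input is *accepted* if a designated output at position $0$ is $1$. Lowering registers can only raise outputs, so the set of accepted inputs is downward closed.

An evaluation defines a graph for each deadline level. It has an edge from $(q,i)$ to $(q',i+1)$ if $(q,q')\in R_i(o)$, and $(q,i)$ is a *target* if $q\in F_i(o)$. Write $\leadsto$ for reachability, including paths of length zero. For $i\le p$ we have
$$u_q(i)=\min\big(\{L\}\cup\{e(j)\mid j<p,\ (q,i)\leadsto\text{a target at }j\}\cup\{u_{q'}(p)\mid(q,i)\leadsto(q',p)\}\big).\tag{1}$$

**Theorem 1.** *The set of inputs accepted by a cascade of size $s$ has at most $2^{\mathrm{poly}(s)}$ maximal elements, regardless of its length and of the maps $e$.*

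We first show that every register value is obtained from a single input coordinate by one of few monotone maps. From any large set of inputs, we then extract a subset on which each part of the cascade sees only a totally ordered group of coordinates. On such a subset, acceptance depends on few comparisons.

The first lemma merges runs by seniority, an idea that goes back to McNaughton [11].

**Lemma 1.** *Let $Y$ be finite and $g_0,\dots,g_{L-1}\colon Y\to Y$. There are sequences $S_\chi(0),\dots,S_\chi(L)$ over $Y$ and non-decreasing maps $\lambda_\chi$ on $\{0,\dots,L\}$, for $\chi\in Y$, with the following property. Suppose $y_i=g_i(y_{i+1})$ for all $i<p$. Then cutting $[0,p)$ at the positions $\lambda_\chi(p)$ yields intervals on each of which $y$ coincides with some $S_\chi$.*

*Proof.* Call the indices $\chi$ slots. At each position, the slots hold every element of $Y$ exactly once. Start with $S_\chi(L)=\chi$. To pass from $i+1$ to $i$, consider the slots that share an image $g_i(S_\chi(i+1))$. The one that has gone longest without being reset receives this image, with ties broken arbitrarily. All other slots are *reset at $i$* and receive the remaining elements of $Y$. Let $\lambda_\chi(p)=i+1$ for the largest $i<p$ at which $\chi$ is reset, and $\lambda_\chi(p)=0$ if there is none.

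Let $\chi_i$ be the slot that holds $y_i$ at position $i$. By downward induction, $\chi_i$ is not reset in $[i,p)$, since the sequence only moves to slots that have gone at least as long without a reset. If $\chi_i\ne\chi_{i+1}$, then $\chi_{i+1}$ is reset at $i$. Hence $i+1=\lambda_{\chi_{i+1}}(p)$. ∎

An *echo* of the input coordinate $q$ is a function $t\mapsto f(t_q)$, where $f$ is a non-decreasing map on $\{0,\dots,L\}$. For a set $H$ of echoes, $H(t)$ denotes the set of their values at $t$.

**Lemma 2.** *For every cascade of size $s$, there are a set $H$ of echoes and sets $K_p$ of numbers, each of size at most $2^{\mathrm{poly}(s)}$, such that $u_q(p)\in H(t)\cup K_p$ for all inputs $t$, registers $q$ and positions $p$.*

*Proof.* We proceed level by level. Besides $H$, we maintain a set of *templates*, which are words of length $L$ over output vectors. The invariant is as follows: for every $t$, on each interval $[p',p)$ between consecutive elements of $H(t)$, the outputs of the levels treated so far coincide with a template. Initially, $H$ consists of the constants $0$ and $L$ and the projections, and there is one trivial template.

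Consider a Boolean level. For each template $T$, apply Lemma 1 to the maps $g_i(T(i),\cdot)$. Add the echoes $\lambda_\chi\circ f$ for $f\in H$, and take the pairs $(T,S_\chi)$ as new templates.

Now consider a deadline level $v$. Each template $T$ defines a graph on all positions. Let $j_q^T(i)$ be the first position of a target reachable from $(q,i)$ in this graph, if there is one. Add the numbers $e(j_q^T(p))$ to $K_p$. By (1), a register $u_q(i)$ equals $L$, or $e(j_q^T(i))$ for the template in force at $i$, or a register at the next element of $H(t)$. By induction from the right, each register at an element of $H(t)$ therefore equals $L$, an input coordinate, or some $e(j_q^T(p))$ with $p\in H(t)$.

We express the last kind of value by echoes. Fix $T$ and let $J(p)=\{j_q^T(i)\mid q\in Q_v,\ i\le p\}$. Every $j\in J(p)$ with $j\ge p$ has the form $j_q^T(p)$, as one sees by following the path to its target up to position $p$. Hence each $j_q^T(p)$ is among the $|Q_v|$ largest elements of $J(p)$. Let $\mu_h(p)$ be the $h$-th largest element of $J(p)$, or $0$ if there is none. This is non-decreasing in $p$. Add the echoes $e\circ\mu_h\circ f$ for all $T$, all $h\le|Q_v|$ and all old echoes $f$. This establishes the claim on registers.

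It remains to restore the invariant. Take an old interval $[p',p)$ with template $T$. By (1), the outputs at $i\in[p',p)$ are determined by $T$, by $i$, by the truth values of $u_{q'}(p)\le i$, and by
$$y_i=\big(\{q\mid(q,i)\leadsto\text{a target before }p\},\ \{(q,q')\mid(q,i)\leadsto(q',p)\}\big).$$
The truth values change only at values of echoes already present. The pairs $y_i$ obey a backward recurrence that depends on $T$ but not on $p$. Apply Lemma 1 to it and add the echoes $\lambda_\chi\circ f$ for old $f$. The new templates are indexed by $T$, a slot, and a vector of truth values.

Each level multiplies the number of templates by $2^{O(s^2)}$, so there are $2^{O(s^3)}$ of them. Each level thus multiplies $|H|$ by $2^{O(s^3)}$. ∎

Fix this set $H$. For a non-empty set $P$ of inputs, the *span* of an echo $f$ is the interval $[\min f(P),\max f(P))$. Two distinct coordinates are *separated in $P$* if the spans of the echoes of one, taken from $H$, are disjoint from those of the other. Separation is inherited by subsets. A coordinate that is constant on $P$ is separated from all others.

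**Lemma 3.** *Let $N\ge1$, $M=4Nm|H|^{2m^2}$ and $\eta=1/(2m^2M^2)$. Every set $P$ of at least $N\eta^{-m^2}$ inputs has a subset $P'$ of size $N$ for which the coordinates can be partitioned into groups such that*

1. *coordinates from different groups are separated in $P'$, and*
2. *the restrictions of the elements of $P'$ to any one group are totally ordered componentwise.*

*Proof.* As long as some pair of coordinates is not separated in $P$, but is separated in a subset of size at least $\eta|P|$, replace $P$ by that subset. This happens at most $m^2$ times, so finally $|P|\ge N$. Call the pairs that are still not separated *linked*, and let the groups be the connected components of this relation. Then (1) holds for every subset. If no pair is linked, any $N$ elements will do.

Otherwise, consider a coordinate that occurs in a linked pair. It takes each value on fewer than $\eta|P|$ elements. So its range can be cut into at most $M$ intervals, called *slabs*, each containing at most $2|P|/M$ elements.

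For a linked pair, a *cell* is the set of elements of $P$ in a given pair of slabs. Discard every element that lies in a cell of size less than $\eta|P|$. At most $m^2M^2\eta|P|=|P|/2$ elements are lost.

A linked pair is not separated in any of its cells of size at least $\eta|P|$. So, for every remaining element and every linked pair, we can choose echoes $f,f'$ of the two coordinates whose spans over the element's cell intersect. At least $|P|/(2|H|^{2m^2})=2Nm|P|/M$ elements receive the same choices. Among them, greedily pick $N$ elements no two of which share a slab. This is possible because each pick excludes at most $2m|P|/M$ elements.

Take two picked elements $t,t'$ and a linked pair $(q,q')$. Let $i$ and $i'$ lie in the intersection of the two spans over the cell of $t$ and of $t'$, respectively. If $t_q<t'_q$, then the slab of $t_q$ lies below that of $t'_q$, so $i<i'$. Likewise, $t_q>t'_q$ implies $i>i'$. The same holds for $q'$. Hence $q$ and $q'$ order $t$ and $t'$ in the same way, which gives (2). ∎

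We can now bound the number of maximal inputs.

*Proof of Theorem 1.* We fix $N=2^{\mathrm{poly}(s)}$ below. Suppose that there are at least $N\eta^{-m^2}$ maximal accepted inputs, and take $P'$ from Lemma 3. Let $\Pi$ be the set of inputs whose restriction to each group is the restriction of some element of $P'$. Then $\Pi$ contains $P'$ and is closed under componentwise maximum.

Cut $[0,L)$ at the numbers $\min f(P')$ and $\max f(P')$ for $f\in H$. This gives at most $2|H|$ *stretches*. Each stretch is contained in or disjoint from each span, and the spans containing it belong to a single group.

Fix a stretch $[p',p)$. Its *local state* consists of the bits stored at $p$ and the registers at $p$, where the registers are clipped to the range $[p',p]$. By (1), the local state determines all outputs in the stretch, and lowering its registers can only raise them.

For $t\in\Pi$, give the local state a *name*: its bits, and for each register an echo or an element of $K_p$ that yields its value before clipping. By Lemma 2, there are $2^{\mathrm{poly}(s)}$ names. An echo whose span is disjoint from the stretch is constant on $\Pi$ after clipping. All other echoes depend monotonically on one totally ordered group. Hence the local states with the same name form a chain.

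Consider the following *questions* about the stretch.

- (a) Is a given output at $p'$ equal to $1$?
- (b) Does $(q,p')\leadsto(q',p)$ hold?
- (c) For a given number $\gamma$, does $(q,p')$ reach a target at some $j<p$ with $e(j)\le\gamma$?

A positive answer is preserved when registers are lowered. A question of type (c) about level $v$ depends on no register of level $v$ or higher. Call the registers of lower levels *relevant* for it, and call all registers relevant for types (a) and (b).

For each question and each chain, record the largest local state of the chain with a positive answer, if there is one. Then, for $t\in\Pi$, the answer is positive exactly if some recorded state has the same bits as the local state and is at least as large in all relevant registers.

Define sets $C_v$ of numbers from the highest deadline level downwards. The set $C_v$ contains the register values of level $v$ in the states recorded, in any stretch, for

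- the questions of types (a) and (b), and
- the questions of type (c) about levels $v'>v$ with $\gamma\in C_{v'}$.

Thus $|C_v|\le2^{\mathrm{poly}(s)}\big(1+\sum_{v'>v}|C_{v'}|\big)$. As there are at most $s$ levels, all these sets have size at most some $C=2^{\mathrm{poly}(s)}$, which is independent of $N$. Let $N=(C+1)^m+1$.

The *signature* at a position consists of the stored bits and the truth values of $u_q\le\gamma$ for all $v$, $q\in Q_v$ and $\gamma\in C_v$. Comparing a clipped register with a recorded value $\gamma$ is either trivial or equivalent to testing $u_q\le\gamma$. So, on $\Pi$, the signature at $p$ determines the answers to (a) and (b), and to (c) for $q\in Q_v$ and $\gamma\in C_v$. By (1), it therefore determines the signature at $p'$. Going through all stretches, the signature at $L$ determines acceptance on $\Pi$.

There are fewer than $N$ signatures at $L$, so two distinct inputs $t,t'\in P'$ share one. Their componentwise maximum lies in $\Pi$ and has the same signature. It is therefore accepted, which contradicts the maximality of $t$ and $t'$. ∎

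## 4 Deterministic Automata

A parity automaton accepts if the largest color seen infinitely often is even.

**Theorem 2.** *Let $\varphi$ be a unipolar formula of size $n$, let $\alpha$ have values at most $k$, and let $\Sigma$ be a finite set of letters $(w_i,c_i)$. There is a deterministic parity automaton with $(k+2)^{2^{\mathrm{poly}(n)}}$ states and $2^{\mathrm{poly}(n)}$ colors that recognizes $\{w\in\Sigma^\omega\mid(w,\alpha)\models\varphi\}$. It can be constructed in time polynomial in this state bound and in the encoding of $\Sigma$.*

By complementation, we may assume that $\varphi$ is positive. We evaluate it backwards, in the spirit of [2], and describe sets of backward states by their maximal elements, as in antichain algorithms [5]. Theorem 1 bounds the length of these descriptions. Acceptance on infinite traces is then reduced to a Büchi automaton whose state space is independent of $k$.

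**Backward evaluation.** Let the guards have disjoint state sets. Given truth values for its proper subformulas, each diamond or box defines a graph on pairs $(q,i)$.

- There is an edge from $(q,i)$ to $(q',i+1)$ if the guard can move from $q$ to $q'$ by tests at $i$ followed by a transition consuming $i$.
- The pair $(q,i)$ is a *target* if tests at $i$ lead from $q$ to a final state, and the operand holds at $i$ (for a diamond) or fails at $i$ (for a box).

These graphs grow with the truth values for diamonds and shrink for boxes.

For a bounded diamond with coordinate $\kappa$ and variable $x$, let $\mathrm{step}_i(\delta)=\max(0,\delta+(c_i)_\kappa)$ if this is at most $\alpha(x)$, and $\mathrm{step}_i(\delta)=\infty$ otherwise. Then $\mathrm{step}_i\circ\dots\circ\mathrm{step}_{j-1}(0)$ is finite exactly if $\mathrm{cst}_\kappa(i,j)\le\alpha(x)$. Let $e(j)$ be the least $i\le j$ with this property. The map $e$ is non-decreasing.

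A *configuration* has a bit $\beta_q$ for each guard state. For each state of a bounded diamond, it also has a *credit* $\delta_q\in\{0,\dots,\alpha(x),\infty\}$. The configuration at $i$ is computed bottom-up from the one at $i+1$.

- For a diamond, $\beta_q(i)=1$ if $(q,i)$ is a target or has a successor with bit $1$.
- For a box, $\beta_q(i)=1$ if $(q,i)$ is not a target and all its successors have bit $1$.
- The credit $\delta_q(i)$ is $0$ at a target. Otherwise, it is the minimum of $\mathrm{step}_i(\delta_{q'}(i+1))$ over the successors, with $\min\emptyset=\infty$.

A diamond or box with initial state $q$ gets the value $\beta_q(i)$. A bounded diamond additionally requires $\delta_q(i)<\infty$. Literals and connectives are evaluated as usual.

Every configuration $Z$ placed at a position $L$ thus yields an *evaluation* of the positions before $L$. One choice of $Z$ yields the true values. Its bits express the reachability or unreachability of true targets, and its credits are the minima of $\mathrm{step}_L\circ\dots\circ\mathrm{step}_{j-1}(0)$ over the reachable true targets.

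**Facts and tables.** We will divide the trace into *phases*. The *facts* of a phase $[p,p^+)$ are the statements
$$\beta_q(p)=1,\qquad(q,p)\leadsto(q',p^+),\qquad(q,p)\leadsto\text{a target before }p^+.$$
While the phase is unfinished, $p^+$ stands for the current position $L$. The *main fact* says that $\varphi$ has value $1$ at position $0$.

The *table* of a fact at time $L$ is the set of configurations at $L$ whose evaluation satisfies it. The tables of a phase can be updated from their old values and the next letter: compute one backward step and, if the phase is unfinished, append the edges and targets of that step. The same holds for the main fact.

**Lemma 4.** *For fixed $\varphi$ and $\alpha$, at most $(k+2)^{2^{\mathrm{poly}(n)}}$ tables occur, over all traces, phases and times.*

*Proof.* Fix a prefix of length $L\ge1$, a fact, and the bits of the configuration at $L$. Build a cascade of size $O(n)$ with Boolean levels for the literals, the connectives, the bits $\beta_q$ and the values of the operators. Each bounded diamond also gets a deadline level, with its graph and its map $e$.

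Translate a credit $\delta_q$ at $L$ into the least $t_q<L$ for which $\mathrm{step}_{t_q}\circ\dots\circ\mathrm{step}_{L-1}(\delta_q)$ is finite, or into $t_q=L$ if there is none. This translation is non-decreasing. Since $\infty$ is preserved by every step, equation (1) and induction over the subformulas show, for $i<L$,
$$\delta_q(i)<\infty\iff u_q(i)\le i .$$
One further Boolean level computes the fact and copies it to position $0$. For a reachability fact of a box, it computes the negation, which is monotone.

By Theorem 1, the accepted credit vectors form a union of $2^{\mathrm{poly}(n)}$ sets of the form $\{\delta\mid\delta\le\gamma\}$. There are at most $(k+2)^n$ vectors $\gamma$ and at most $2^n$ choices of bits. ∎

**Phases.** Each bounded diamond gets a *timer*. It starts at $0$ and is updated by $z\mapsto\max(0,z+(c_i)_\kappa)$. When it exceeds $\alpha(x)$, it *ticks* and returns to $0$. The infix between two ticks costs more than $\alpha(x)$. Call the diamond *live* if its timer ticks infinitely often. Otherwise, all infixes after the last tick cost at most $\alpha(x)$, so its map $e$ is eventually constant.

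For a set $\Lambda$ of bounded diamonds, let $p_0=0$. Let $p_{j+1}>p_j$ be the first position such that every timer in $\Lambda$ has ticked twice in $(p_j,p_{j+1}]$. Phase $j$ is $[p_j,p_{j+1})$.

A deterministic transducer $\mathcal T$ does the following for all $\Lambda$ in parallel. It keeps the table of the main fact and the tables of the last $n+1$ phases. At time $p_{j+n+1}$, it outputs the set of all truth assignments to the facts of phases $j,\dots,j+n$ that are realized, together with the main fact, by a single configuration. It also outputs all ticks. By Lemma 4, it has $(k+2)^{2^{\mathrm{poly}(n)}}$ reachable states.

A nondeterministic Büchi automaton $\mathcal B$ reads this output. It guesses a set $\Lambda$ and truth values for the facts of all its phases, and it checks three conditions.

1. $\Lambda$ is the set of live diamonds.
2. For every $j$, the guess for phases $j,\dots,j+n$ is in the set output at time $p_{j+n+1}$.
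3. If $\beta_q(p_j)=1$ is guessed for a state $q$ of a diamond, then a finite sequence of guessed reachability facts leads from $(q,p_j)$ to a target.

The second condition needs a window of polynomially many bits. The third is checked by the breakpoint construction [12]. So $\mathcal B$ has $2^{\mathrm{poly}(n)}$ states.

**Lemma 5.** *We have $(w,\alpha)\models\varphi$ if and only if $\mathcal B$ accepts the output of $\mathcal T$ on $w$.*

*Proof.* If $\varphi$ holds, guess the true values.

Conversely, fix an accepting run. For every $j$, there is an evaluation $E_j$ starting at $p_{j+n+1}$ that realizes the main fact and the guesses for phases $j,\dots,j+n$. Choose $j_0$ such that the maps $e$ of all non-live diamonds are constant from $p_{j_0}$ on. List the subformulas bottom-up as $\psi_1,\psi_2,\dots$. We prove by induction on $v\le n$:

> If $j\ge j_0$ and $E_j$ gives $\psi_v$ the value $1$ at a position $i<p_{j+n+1-v}$, then $\psi_v$ holds at $i$.

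Applied to $\varphi$ and $i=0$, this proves the lemma. Literals and connectives are immediate, so let $\psi_v$ be a diamond or a box.

First, we show that if a bit of $\psi_v$ is guessed to be $1$ at $p_l$ with $l\ge j_0$, then the true bit is $1$. The induction hypothesis applies to $E_l$ throughout phase $l$.

For a diamond, all edges and targets of $E_l$ in that phase are therefore true ones, and condition 3 gives the claim.

For a box, all true edges and targets of that phase occur in $E_l$. So from a pair $(q,p_l)$ with guessed bit $1$, no true target is reachable within the phase, and all truly reachable pairs $(q',p_{l+1})$ again have guessed bit $1$. By iteration, no true target is reachable at all.

Now let $p=p_{j+n+1-v}$ and $p^+=p_{j+n+2-v}$. The induction hypothesis covers $E_j$ before $p^+$, and the bits of $E_j$ at $p$ are the guessed ones. Hence every bit $1$ of $\psi_v$ at a position $i<p$ is correct. This settles boxes and unbounded diamonds.

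For a bounded diamond, we already know that some true target is reachable. In addition, the credit at $i$ is finite. So $E_j$ has a path from the initial state at $i$ to some position $l$ with $\mathrm{cst}_\kappa(i,l)\le\alpha(x)$, which ends in a target or at $l=p_{j+n+1}$. If $l<p^+$, this path is a true witness.

Otherwise $\mathrm{cst}_\kappa(i,p^+)\le\alpha(x)$. This infix contains the phase $[p,p^+)$, so the diamond is not live. Then $e$ is constant from $p^+$ on, and $e(p^+)\le i$. Thus every infix starting at $i$ costs at most $\alpha(x)$, and any reachable true target is a witness. ∎

*Proof of Theorem 2.* A Büchi automaton with $b$ states has an equivalent deterministic parity automaton with $2^{O(b\log b)}$ states and $O(b)$ colors [13]. Apply this to $\mathcal B$ and compose with $\mathcal T$. Only reachable states are constructed, and each table is stored explicitly as a subset of the at most $2^n(k+2)^n$ configurations. ∎

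## 5 Optimization Problems

**Theorem 3.** *Let $\mathcal G=(\mathcal A,\varphi)$ be a game whose formula is unipolar and has size $n$. In time $(2|\mathcal A|W)^{2^{\mathrm{poly}(n)}}$, one can compute*

1. *all minimal elements of $\mathrm{Win}(\mathcal G)$, with a finite-state winning strategy for each, if $\varphi$ is positive;*
2. *all minimal elements of the complement of $\mathrm{Win}(\mathcal G)$, if $\varphi$ is negative.*

Theorem 2 lets us test a given valuation. It remains to bound *all* minimal valuations. We fix some variables and bound the others, using the alternating-color technique [10, 20] and the following result on bounding games.

**Lemma 6** (Jurdziński, Lazić and Schmitz [8]). *Consider a game graph with $V$ vertices and edges, weighted by vectors in $\mathbb Z^D$ whose entries have absolute value at most $W\ge1$. If Player 0 has a strategy that keeps the partial sums of the weights bounded, then she has one that keeps the absolute values of all their entries below $(2VW)^{\mathrm{poly}(D)}$.*

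**Lemma 7.** *There is a computable $E=2^{\mathrm{poly}(n)}$ such that the following holds for positive $\varphi$. Let $\alpha\in\mathrm{Win}(\mathcal G)$, let $X$ be a set of variables, and let $\alpha\le k$ outside $X$. Then setting all variables in $X$ to $(2|\mathcal A|W(k+2))^E$ yields a winning valuation.*

*Proof.* Introduce a fresh proposition for each coordinate $\kappa$, and call the positions where it holds *$\kappa$-marked*. Obtain $\varphi'$ by replacing each $\langle r\rangle_{\le_\kappa x}$ with $x\in X$ by $\langle r'\rangle$, where $r'$ behaves like $r$ but consumes at most one $\kappa$-marked position. Two copies of $r$ suffice for this. By monotonicity, we have two implications.

- (i) Let $b\ge\alpha(x)$ for all $x\in X$. Suppose that, for all $\kappa$, every interval $[i,j)$ with two $\kappa$-marks has $\mathrm{cst}_\kappa(i,j)>b$. Then $\varphi$ implies $\varphi'$ with respect to $\alpha$.
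- (ii) Suppose that, for all $\kappa$, every interval $[i,j)$ with at most one $\kappa$-mark has $\mathrm{cst}_\kappa(i,j)\le b'$. Then $\varphi'$ implies $\varphi$ with the variables in $X$ set to $b'$.

Let $\mathcal D$ be the automaton of Theorem 2 for $\varphi'$ and $\alpha$. It has $(k+2)^{2^{\mathrm{poly}(n)}}$ states, since the variables in $X$ do not occur in $\varphi'$.

We build a weighted game on the product of $\mathcal A$ and $\mathcal D$. It has a counter for each coordinate and, following [4, 7], one for each odd color. A move of $\mathcal A$ is simulated in four steps.

1. Player 0 chooses the marks of the current position.
2. She may repeatedly subtract $1$ from the counters of marked coordinates. If the current color is even, she may do the same for the counters of smaller odd colors.
3. She may repeatedly add $1$ to the counter of any coordinate.
4. The owner of the current vertex chooses an edge, and its weights are added. The automaton moves. If the new color is odd, its counter is incremented.

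Player 0 can keep all counters bounded. By Theorem 2 and the positional determinacy of parity games, she has a finite-state strategy that wins $\mathcal G$ for $\alpha$. She follows it. Whenever the counter of a coordinate $\kappa$ exceeds $b$, she places a $\kappa$-mark and lowers the counter to $0$. Whenever it is negative, she raises it to $0$.

These marks are produced by a finite-state process, and $\mathcal D$ accepts all resulting plays by (i). So every reachable cycle in the finite product of this process with $\mathcal A$ and $\mathcal D$ has an even maximal color. Hence an odd color occurs only boundedly often without an intervening larger even color. Lowering the color counters to $0$ whenever she may thus keeps them bounded as well.

By Lemma 6, she has a strategy that keeps all counters within $[-B,B]$, for some $B=(2|\mathcal A|W(k+2))^{2^{\mathrm{poly}(n)}}$. This strategy never stays in step 2 or step 3 forever, so it induces a strategy in $\mathcal A$. Its plays are accepted by $\mathcal D$, as otherwise the counter of the largest recurring color would diverge.

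The counter of $\kappa$ is lowered in step 2 only at $\kappa$-marks. So the $\kappa$-weights of any interval with at most one such mark sum to at most $4B$. This also applies to its subintervals. Hence (ii) holds with $b'=4B$. ∎

We complete the proof by an induction in the style of Rackoff [15].

*Proof of Theorem 3.* Let $\varphi$ be positive. Put $A=2|\mathcal A|W$, $k_0=0$ and $k_{j+1}=(A(k_j+2))^E$. By induction, $k_j+2\le A^{(2E+2)^j}$. Hence $K=k_n$ is at most $A^{2^{\mathrm{poly}(n)}}$.

Let $\alpha$ be minimal in $\mathrm{Win}(\mathcal G)$, with values $a_1\le a_2\le\cdots$. We claim that $a_j\le k_j$ for all $j$. Otherwise, take the least $j$ with $a_j>k_j$. Lemma 7 lets us lower all of $a_j,a_{j+1},\dots$ to $k_j$, contradicting minimality.

So all minimal elements have values at most $K$. For each of the at most $(K+1)^n$ such valuations, solve the product of $\mathcal A$ with the automaton of Theorem 2. A parity game of size $V$ with $c$ colors can be solved, including positional strategies, in time $V^{O(c)}$. The total time is $A^{2^{\mathrm{poly}(n)}}$.

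If $\varphi$ is negative, negate it and swap the players. By determinacy, this complements the set of winning valuations. ∎

**Corollary 1.** *For unipolar formulas of cPLTL and cPLDL, the four optimization problems for games from [20] can be solved in doubly-exponential time, with any number of cost functions encoded in binary.*

These problems ask to minimize, for positive formulas, or to maximize, for negative ones, the least or the greatest value of a winning valuation. Membership of $\alpha$ in $\mathrm{Win}(\mathcal G)$ depends only on its truncation at $K$. Thus, the optimum, and whether it is infinite, can be read off the valuations examined above. The bound is optimal in the sense that LTL games are already 2ExpTime-hard [14].

## 6 Costs Charged by Subformulas

In a cascade, the maps $e$ do not depend on the outputs of lower levels. Cost LTL [9] drops this restriction. Its operator $\psi\,\mathbf U^{\le x}\theta$ holds at $i$ if $\theta$ holds at some $j\ge i$ such that $\psi$ fails at no more than $\alpha(x)$ positions of $[i,j)$. The operator is only used positively.

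**Theorem 4.** *Computing the least winning value of a cost LTL game is 3ExpTime-hard, even with one variable and nesting depth two of $\mathbf U^{\le x}$. More precisely, given such a game and $n$ in unary, it is 3ExpTime-hard to decide whether the value $2^{2^n}$ is winning.*

*Proof.* Every language in 3ExpTime is decided by an alternating machine with doubly-exponential space [3]. Given an input, choose $n\ge1$, polynomial in its length, such that configurations are words of length $L=2^{2^n}$ with fixed border symbols.

In each step both players supply a choice bit, and the machine uses the one belonging to the owner of its state. We may assume that cell $j+1$ of the successor is determined by cells $j,j+1,j+2$ and these bits. All computations halt, and halting configurations repeat forever.

We describe a game in rounds. In each round Player 0 sets her propositions, and then Player 1 sets his. Setting one proposition per move, and relativizing all operators to the first position of each round, turns this into an arena and a formula of polynomial size.

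*Cells and blocks.* We use the usual doubly-exponential counter that is checked by the opponent (cf. [19]). In each round, Player 0 writes an $n$-bit address and one further bit. The addresses count modulo $2^n$, starting at $0$. A *cell* consists of $2^n$ rounds starting with address $0$. Its bits, most significant first, form its *number*, and Player 0 labels it with a tape symbol. A *block* starts at every cell with number $0$. The choice bits are given in the last round of a block.

The first cell must have number $0$, the first block must spell the initial configuration, and all blocks must carry the border symbols. An LTL formula of polynomial size expresses these rules, and Player 0 loses if she breaks them.

Player 1 has two kinds of challenges. He may use each at most once, and he loses if he breaks their format.

First, he may raise $\mathit{err}$ in a round after the first cell. The play is then decided by whether the bit of this round results from incrementing the number of the previous cell modulo $L$. This is an LTL property of polynomial size. The corresponding round of the previous cell is identified by $a\leftrightarrow\mathbf F(\mathit{err}\wedge a)$ for all address bits $a$, and its bit must flip exactly if all later bits of that cell are $1$. This challenge takes priority over the second one. So we may assume that every block has exactly $L$ cells.

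Second, he may name a tape symbol $\sigma$ and switch on $\mathit{mark}$ permanently, at the start of some cell $i$ in the third or a later block. Let $C$ and $C'$ be the two preceding blocks, in this order.

*The comparison.* There are LTL formulas of polynomial size with the following meanings.

- $\mathit{cell}$ holds at the starts of cells.
- $\mathit{in}_0$ and $\mathit{in}_1$ hold at the starts of the cells of $C$ and $C'$, respectively.
- $\mathit{pre}$ holds at the starts of cells $0,\dots,i-1$ of the marked block.
- $\mathit{end}$ holds in the marked rounds that end a block.
- At cell $j\le L-3$, the formula $\mathit{should}_\sigma$ says that the successor of the current block has $\sigma$ in cell $j+1$, and $\mathit{has}_\sigma$ says that the current block has $\sigma$ in cell $j+1$. Both are false in the last two cells.

For $h\in\{0,1\}$ let
$$\mathit{near}_h=\neg(\mathit{in}_h\vee\mathit{pre})\ \mathbf U^{\le x}\ \mathit{mark}.$$
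At cell $j$ of the respective block, this operator counts $(L-j)+i$ positions. So for $x=L$, it holds exactly if $j\ge i$. Now let
$$\mathit{pay}_\sigma=(\mathit{in}_0\wedge\mathit{should}_\sigma\wedge\neg\mathit{near}_0)\vee(\mathit{in}_1\wedge\neg\mathit{has}_\sigma\wedge\neg\mathit{near}_1)\vee(\mathit{cell}\wedge\mathit{mark}).$$
Player 0 wins the challenge if $\neg\mathit{pay}_\sigma\ \mathbf U^{\le x}\ \mathit{end}$ holds at position $0$. Both formulas $\mathit{near}_h$ occur positively here.

Let $S$ count the cells $j<i$ of $C$ that satisfy $\mathit{should}_\sigma$, and let $S'$ count the cells $j<i$ of $C'$ that satisfy $\mathit{has}_\sigma$. For $x=L$, the number of charged positions before the first occurrence of $\mathit{end}$ is
$$S+(i-S')+(L-i)=L+S-S'.$$
So Player 0 wins the challenge exactly if $S\le S'$.

If $C'$ is the successor of $C$, then $S=S'$ for all $i$ and $\sigma$. Otherwise, let $i$ be the first wrong cell of $C'$ and let $\sigma$ be the correct symbol there. Then $S=S'+1$, and Player 1 wins.

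Finally, in a play without challenges, Player 0 has to reach an accepting state. For $x=L$, she survives all challenges exactly by simulating the machine faithfully. Hence $L$ is winning if and only if the machine accepts. ∎

By the time hierarchy theorem, Corollary 1 therefore fails for cost LTL.

## 7 Conclusion

For unipolar parameterized temporal logics, knowing all achievable cost bounds of a game takes doubly-exponential time, just as solving an LTL game does. Multiple cost functions, binary weights and rechargeable resources do not change this. Letting subformulas determine the costs does: exact optimization becomes 3ExpTime-hard.

Several questions remain. Theorem 1 only needs costs that do not decrease when an infix grows, so it applies to other weight domains with this property. To extend Theorem 3 to such a domain, one needs a compact representation of credits and a replacement for Lemma 6. For model checking, our results give only the upper bound inherited from games, and we have not examined which optimization problems stay in polynomial space. Finally, we have proved no upper bound matching Theorem 4.

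## References

[1] R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Trans. Comput. Log.* 2(3), 2001.

[2] O. Carton, M. Michel. Unambiguous Büchi automata. *Theor. Comput. Sci.* 297, 2003.

[3] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.

[4] T. Colcombet, M. Jurdziński, R. Lazić, S. Schmitz. Perfect half space games. LICS 2017.

[5] M. De Wulf, L. Doyen, T. Henzinger, J.-F. Raskin. Antichains: a new algorithm for checking universality of finite automata. CAV 2006.

[6] P. Faymonville, M. Zimmermann. Parametric linear dynamic logic. *Inf. Comput.* 253, 2017.

[7] P. Jančar. On reachability-related games on vector addition systems with states. RP 2015.

[8] M. Jurdziński, R. Lazić, S. Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. ICALP 2015.

[9] D. Kuperberg, M. Vanden Boom. On the expressive power of cost logics over infinite words. ICALP 2012.

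[10] O. Kupferman, N. Piterman, M. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.

[11] R. McNaughton. Testing and generating infinite sequences by a finite automaton. *Inf. Control* 9(5), 1966.

[12] S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32, 1984.

[13] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.

[14] R. Rosner. *Modular Synthesis of Reactive Systems.* PhD thesis, Weizmann Institute of Science, 1992.

[15] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.* 6, 1978.

[16] S. Schewe, A. Weinert, M. Zimmermann. Parity games with weights. *Log. Methods Comput. Sci.* 15(3), 2019.

[17] L. Tentrup, A. Weinert, M. Zimmermann. Approximating optimal bounds in Prompt-LTL realizability in doubly-exponential time. GandALF 2016. arXiv:1511.09450.

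[18] A. Weinert, M. Zimmermann. Easy to win, hard to master: optimal strategies in parity games with costs. *Log. Methods Comput. Sci.* 13(3), 2017.

[19] M. Zimmermann. Optimal bounds in parametric LTL games. *Theor. Comput. Sci.* 493, 2013.

[20] M. Zimmermann. Parameterized linear temporal logics meet costs: still not costlier than LTL. GandALF 2015. arXiv:1509.07206; full version arXiv:1505.06953.
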